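# Limits of Sample-Efficient Personalization: Sparse User Components Act as Noise on the Low Rank Part

Claude

*Autonomous unpublished manuscript*

## Abstract

In the low rank plus sparse (LRS) model of Pal et al. (2022), each of $t$ users holds $m$ regression samples. A user's parameter is a point of a shared $r$-dimensional subspace plus a $k$-sparse vector. The known bound on the squared subspace error contains a term of order $\sigma^2k/m$ that does not decrease with $t$. We prove that, for every algorithm, additional users reduce this error only logarithmically. Moreover, the part of the sparse vector that a user cannot identify from its own samples acts as extra label noise. With noiseless labels and $m\le(1-\epsilon)k$, the error decays only logarithmically in $t$ up to $t=e^k$, whereas $m\ge(1+\epsilon)k$ permits exact recovery. The lower bound holds for all ranks, noise levels and values of $m$. For bounded rank and many users, we give an estimator that matches it.

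## 1 Introduction

Personalization systems serve many users and see little data from each. The hope is that the number of users makes up for the shortage, at least for the parameters that they share. In the purely low rank model it does: the squared error of the shared subspace decays as $1/t$ (Tripuraneni et al., 2021; Cai et al., 2026).

Pal et al. (2022) add sparse fine-tuning to this model. User $i$ has parameter $\theta^{(i)}=Uw^{(i)}+b^{(i)}\in\mathbb R^d$. The matrix $U$ is shared, $b^{(i)}$ is $k$-sparse, and at most $\zeta$ users fine-tune any one coordinate. Their guarantee needs $m\gtrsim k$ samples per user, and its error does not vanish as $t\to\infty$. Both features are natural for estimating $b^{(i)}$. For the shared matrix $U$, they could be artifacts of alternating minimization.

We show that neither feature is an artifact, and we determine how much can be gained. Below, $\sigma$ is the noise level, $R\ge\sigma$ bounds $\|b^{(i)}\|_2$, and $\lambda$ is the scale of $\|w^{(i)}\|_2^2$.

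**Theorem (Informal).** *Define an effective noise $\tau$ and a resolution $h$ by*
$$\tau=\begin{cases}R,&m\le k,\\ \min\{R,\ \sigma(d/k)^{k/(m-k)}\},&m>k,\end{cases}\qquad h=\min\Big\{\frac R{\sqrt k},\frac{\tau}{\sqrt{m\log t}}\Big\}.$$
*For bounded rank and $d^6\le t\le e^{\min(m,k)}$, the optimal squared subspace error has order*
$$\min\Big\{1,\ \frac{k\zeta}{\lambda t}h^2,\ \frac{k}{\sqrt{\lambda d}}h\Big\},$$
*up to replacing $k$ by $(1\pm\epsilon)k$ in the threshold and exponent defining $\tau$.*

Thus $t$ users are worth only a factor $\log t$ in the number of samples per user. When $m<k$, this remains true without any label noise.

### 1.1 Other Related Work

**Comparison with multi-task lower bounds.** Cai et al. (2026) give sharp subspace rates without sparse components. For one shared vector with evenly spread sparse deviations and $m\gtrsim d\log d$, Huang et al. (2023) prove the upper bound $\widetilde O(\sigma^2k^2/(md)+\sigma^2d/(mt))$. Their lower bounds, like those of Li and Li (2026), concern the users' own parameters. Agarwal et al. (2012) derive an error floor for matrix decomposition from non-identifiability. Our floor occurs where the subspace is identifiable. We know of no earlier lower bound for this subspace that decays more slowly than $1/t$.

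**Comparison with mean-shift contamination.** The closest technique is null estimation (Cai and Jin, 2010; Kotekal and Gao, 2024; see also Diakonikolas et al., 2026b). When a fraction $\rho$ of $t$ Gaussian observations is shifted, their common mean has squared error of order $1/t+\rho^2/\log(e+t\rho^2)$. We borrow two ideas from this work: the use of characteristic functions, and mixtures that agree at low frequencies. Those lower bounds rely on additive noise and vanish with it. Diakonikolas et al. (2026a) obtain logarithmic gains from rare large covariates, which also explains our rate for $m<\log t$.

**Other techniques.** Moment-matching priors are standard (Cai and Low, 2011). Lemma 2 uses a truncated second moment argument related to that of Reeves et al. (2019). Fourier methods are classical for random coefficient regression (see Holzmann and Meister, 2020). The Hermite identity behind Lemma 5 is the score-function identity used by Sedghi et al. (2016). Lemma 6 uses maximal-volume submatrices (Goreinov and Tyrtyshnikov, 2001).

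## 2 Linear LRS with Gaussian Data: A Lower Bound

### 2.1 Problem Statement

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $M_j$ for row $j$ of a matrix $M$, and $M_A$ for its rows in a set $A$. Throughout, $L=\log t$.

User $i\in[t]$ holds $m$ independent samples
$$x\sim\mathcal N(0,I_d),\qquad y=\langle x,\theta^{(i)}\rangle+z,\qquad z\sim\mathcal N(0,\sigma^2),\tag{1}$$
where $\theta^{(i)}=Uw^{(i)}+b^{(i)}$ and $U\in\mathbb R^{d\times r}$ has orthonormal columns. Let $W$ have rows $w^{(i)}$ and let $B$ have columns $b^{(i)}$. Fix $\mu\ge4$, $\lambda>0$, and $R\in(0,\infty]$ with $R\ge\sigma$.

**Assumption 1 (A1).** *$B$ has at most $k$ nonzero entries per column and at most $\zeta$ per row. Its columns have norm at most $R$.*

**Assumption 2 (A2).** *$\frac rtW^{\mathsf T}W\succeq\lambda I$, every $\|w^{(i)}\|^2\le\mu\lambda$, and every $\|U_j\|^2\le\mu r/d$.*

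With $R=\infty$ these are the assumptions of Pal et al., with $\lambda$ a lower bound on their $\lambda_r^\star$. Let $\mathcal P$ be the class of triples $(U,W,B)$ that satisfy them. For $\widehat U\in\mathbb R^{d\times r}$ with orthonormal columns, put
$$\mathrm{err}(\widehat U,U)=\|(I-UU^{\mathsf T})\widehat U\|_F^2 .$$
The *minimax error* $\mathcal R$ is the infimum of the $\varepsilon$ for which some estimator has $\mathrm{err}\le\varepsilon$ with probability at least $0.9$, for every triple in $\mathcal P$. The estimator may know $\sigma$ and all parameters of the class.

For $a>0$ define
$$\tau_a=\begin{cases}R,&m\le ak,\\ \min\{R,\ \sigma(d/k)^{ak/(m-ak)}\},&m>ak,\end{cases}\qquad h(\tau)=\min\Big\{\frac R{\sqrt k},\frac\tau{\sqrt{L(m+L)}}\Big\},$$
$$\Phi(h)=\min\Big\{r,\ \frac{kr^2\zeta}{\lambda t}\,h^2,\ \frac{kr^{3/2}}{\sqrt{\lambda d}}\,h\Big\}.$$

**Technical Challenges:** We hide a change in one entry of $U$ behind rare fine-tunings of that coordinate. This requires a source of smoothing, and there may be no label noise. We therefore spend most of the sparsity budget on a random vector, which we call the mask. Its contribution to the labels is not Gaussian given the covariates, and its density lives in $m$ dimensions.

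We rotate the samples so that only one involves the coordinate under test, and reveal the other $m-1$. The smoothness of the remaining label is then controlled by the distance between two posterior draws of the mask. This converts the difficulty of sparse recovery for one user into a lower bound for exponentially many users.

### 2.2 Theoretical Guarantees and Analysis

**Theorem 1.** *Fix $a\in(0,1)$. There are $c,t_0>0$, depending only on $a$, for which the following holds. Let $t\ge t_0$, $m\ge1$ and $24\max\{kt/d,\log d\}\le\zeta\le t/r$.*

*(i) If $t\le e^k$, then $\mathcal R\ge c\,\Phi(h(\tau_a))$.*

*(ii) Without this restriction, $\mathcal R\ge c\min\Big\{\dfrac{kr^3\zeta^2}{\lambda t^2}h(\sigma)^2,\ \dfrac{kr^2}d\Big\}$.*

The proof is in Appendix A.

For bounded incoherence and condition number, Theorem 1 of Pal et al. allows $\zeta\asymp t/r^2$ and gives
$$\mathrm{err}=\widetilde O\Big(\frac{\sigma^2}\lambda\Big(\frac{r^3d}{mt}+\frac{r^3}{m\lambda}+\frac km\Big)\Big).$$
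Take this $\zeta$, together with $R=\infty$, $L\le k\le m$ and $\sigma^2\le\lambda mr^3/d$. Since $\tau_a\ge\sigma$, part (i) gives
$$\mathcal R\gtrsim\frac{\sigma^2k}{\lambda m\log t}.$$
Their last term is therefore optimal up to logarithms, at every rank.

**Remark 1 (Initialization).** The hard instances have condition number at most $4$. They also lie near one fixed incoherent matrix, at a squared distance of the order of the lower bound. The warm start assumed by Pal et al. therefore does not help.

**Remark 2 (Unbounded fine-tuning).** If $R=\infty$ and $m\le ak$, part (i) gives $\mathcal R\ge cr$, even when $\sigma=0$. Up to a constant, this is the error of an arbitrary guess.

## 3 A Matching Estimator

For a triple in $\mathcal P$, let
$$\varphi(\xi)=\frac1t\sum_{i}e^{\mathrm i\langle\xi,\theta^{(i)}\rangle}.$$
Our estimator first computes a rough fit of each user. It then estimates $\varphi$ at sparse frequencies of norm up to about $\sqrt{L(m+L)}/\tau$, and returns a triple that agrees with these estimates. Appendix B gives the details and the proof.

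**Theorem 2.** *Fix $a>1$, $r$ and $\mu$. There are $c,C>0$, depending only on these, for which the following holds. Let $t\ge d^6$ and $kt/d\le\zeta\le ct$. Suppose that either*

*(a) $m\ge L$ and $\tau=\tau_a$, or*

*(b) $m\ge1$, $\lambda\le R^2$ and $\tau=R$.*

*If $\tau=0$ or $m\lambda/\tau^2\le\exp(t^{1/10})$, then $\mathcal R\le C\,\Phi(h(\tau))$.*

Where Theorems 1(i) and 2(a) both apply, they determine $\mathcal R$ up to constants in each of these cases.

| Regime | Minimax error |
|---|---|
| $m\le(1-\epsilon)k$, any $\sigma$ | $\Phi(h(R))$ |
| $m\ge k\log(d/k)$, or $R\asymp\sigma$ | $\Phi(h(\sigma))$ |
| $m\ge(1+\epsilon)k$ and $\sigma=0$ | $0$ |

**Remark 3 (Noiseless labels).** Take $\sigma=0$, $\lambda=R=1$ and $\zeta=\lceil24kt/d\rceil$, with $k/d$ small and $d^6\le t\le e^k$. Theorems 1(i) and 2(b) give, for every $m\le(1-\epsilon)k$,
$$\mathcal R\asymp\frac kd\min\Big\{1,\ \frac k{\log t\,(m+\log t)}\Big\}.$$
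In this range, additional users do not change the order of the error until $\log t\asymp\min\{k/m,\sqrt k\}$.

**Remark 4 (Unlimited users).** Fix $\sigma>0$, $R<\infty$, the ratio $\zeta/t\in[24k/d,c]$, and all other parameters. Then $\mathcal R=\Theta(1/\log^2t)$ as $t\to\infty$. The lower bound is Theorem 1(ii). The upper bound is Theorem 2(b), after enlarging $R$ if needed.

## 4 Conclusion and Future Work

In the LRS model, the accuracy of the shared subspace depends on how well one user could find its own sparse vector. The number of users contributes only logarithmically. Faster rates require further assumptions on the sparse components.

**Limitations:** The estimator is not computationally efficient. It needs $t\ge d^6$, and its constants depend on $r$ and $\mu$. Between $m\approx k$ and $m\approx k\log(d/k)$, we determine the effective noise only up to the choice of $a$ near $1$. The bounds need not match when $t>e^k$, and Theorem 2 omits the case $m<\log t$ with $\lambda>R^2$. Our results concern the subspace; the prediction bound of Pal et al. for a new user includes a $\sigma^2k/m$ term in any case.

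## Appendix A: Proof of Theorem 1

Constants in this appendix depend only on $a$. Facts F1–F6 are listed in Appendix C.

Put $\epsilon=(1-a)/5$ and $N=\lfloor\epsilon L/2\rfloor$. For large $t_0$ we have $N\ge\epsilon L/4\ge1$. In part (i), $k\ge L$ is also large. The hypotheses imply $d\ge24kr$.

Let $\tau=\tau_a$ in part (i) and $\tau=\sigma$ in part (ii), so that $\sigma\le\tau\le R$. We may assume $\tau>0$. We may also assume $R<\infty$, because $\mathcal P$ grows with $R$ and the bounds pass to the limit.

### A.1 Two priors for one coordinate

**Lemma 1.** *For $\rho\in(0,1]$ there are probability measures $\pi_+,\pi_-$ on $[-3N,3N]$ whose moments of order less than $N$ agree. If $\beta\sim\pi_\pm$ and $b=\beta\mp\rho/5$, then*
$$\Pr(b\ne0)\le\rho,\qquad \mathbb E\,e^{b^2/(8N)}\le1+4\rho/N .$$

*Proof.* On polynomials, let $\partial$ be the derivative and let $\mathsf S=\sinh\partial$. Thus $\mathsf Sf(x)=\frac12(f(x+1)-f(x-1))$.

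Write $2\int_0^z\sqrt{1+u^2}\,du=\sum_{n\ge1}c_nz^n$. Then $\sum_n n|c_n|=2\sum_{j\ge0}|\binom{1/2}j|=4$. Substituting $z=\sinh\partial$ gives the power series identity
$$\partial=\sum_nc_n\mathsf S^n-\tfrac12\sinh(2\partial).$$
We have $\mathsf S^nf(x)=\mathbb E[\varepsilon_1\cdots\varepsilon_nf(x+S_n)]$, where $S_n=\varepsilon_1+\dots+\varepsilon_n$ is a sum of independent signs. If $\deg f<N$, only the terms with $n<N$ contribute. For such $f$,
$$f'(x)=\int f(x+s)\,\nu_0(ds),$$
where the signed measure $\nu_0$ satisfies
$$|\nu_0|\le\sum_{n<N}|c_n|\,\mathrm{Law}(S_n)+\tfrac14(\delta_2+\delta_{-2}).$$

Let $\nu$ be the convolution of $\nu_0$ with Lebesgue measure on $[-\rho/5,\rho/5]$. Then $\int f\,d\nu=f(\rho/5)-f(-\rho/5)$ whenever $\deg f<N$. Taking $f=1$ shows that the positive and negative parts $\nu^\pm$ have equal mass $M$. Also $2M\le4.5\cdot2\rho/5$, so $M\le\rho$. Set
$$\pi_+=\frac{\delta_{\rho/5}+\nu^-}{1+M},\qquad\pi_-=\frac{\delta_{-\rho/5}+\nu^+}{1+M}.$$
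The claims about support, moments and $\Pr(b\neq0)$ follow.

A point arising from $s$ in the convolution has $b^2\le2s^2+2$. For $1\le n<N$ we have $\mathbb Ee^{S_n^2/(4N)}\le(1-\frac n{2N})^{-1/2}\le e^{n/(2N)}$, so $\mathbb Ee^{(S_n^2+1)/(4N)}-1\le2n/N$. Also $e^{5/(4N)}-1\le2.5/N$. Therefore
$$\mathbb Ee^{b^2/(8N)}-1\le\frac{2\rho}5\cdot\frac{8+1.25}N\le\frac{4\rho}N.\qquad\square$$

### A.2 The mask

Put $\tau_1=\tau/16$. In part (ii), let the mask be $g=0$. In part (i), set
$$k'=\lceil(a+3\epsilon)k\rceil,\qquad Q=\lfloor d/(2k)\rfloor,\qquad s=\tau_1/\sqrt{k'}.$$
Here the mask $g$ has $k'$ groups of $Q$ coordinates. Independently in each group, one uniformly chosen coordinate receives a uniform value in $[s,2s]$, and the others are zero. Thus $\|g\|\le2\tau_1$.

**Lemma 2.** *Let $\sigma>0$, and let $(X',y')$ be $m-1$ samples from (1) with parameter $g$. Given $(X',y')$, let $g'$ be an independent draw from the posterior of $g$. Put $\Lambda^2=\sigma^2+\|g-g'\|^2/2$. There are a constant $u_0\in(0,1)$ and an event $\mathcal G$, determined by $(X',y')$, such that*
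$$\Pr(\mathcal G^c)\le2t^{-2},\qquad\mathbb E[1_{\mathcal G}\Lambda^{-2N-1}]\le2(u_0\tau_1)^{-2N-1}.$$

*Proof.* If $\sigma>\tau_1$, the claim follows from $\Lambda\ge\sigma$. This covers part (ii). Now assume $\sigma\le\tau_1$. Write $\mathbb E_0$ and $\Pr_0$ when $g,g'$ are independent draws from the prior.

*Step 1: from the posterior to the prior.* Put $n=m-1$. We find $\mathcal G$ such that, for every $F(g,g')\ge0$,
$$\mathbb E[1_{\mathcal G}F]\le t^3\,\mathbb E_0[(8\tau_1/\Lambda)^nF].\tag{2}$$
For $n=0$ this is trivial. Otherwise let $\mathcal B\subset\mathbb R^n$ be the centered ball of radius $\sqrt5\tau_1(\sqrt n+2\sqrt L)$. Given $g$, the vector $y'$ is isotropic Gaussian with variance at most $5\tau_1^2$. So $\Pr(y'\notin\mathcal B)\le t^{-2}$ by F1. Since $(1+2\sqrt{L/n})^n\le e^{n+L}$, F1 also gives
$$\mathrm{vol}(\mathcal B)\le t\,(e\sqrt{10\pi e}\,\tau_1)^n.$$

Let $p(y'\mid X')$ be the density of the labels, and let $\mathcal G=\{p(y'\mid X')\ge t^{-2}/\mathrm{vol}(\mathcal B)\}$. Then $\Pr(\mathcal G^c)\le2t^{-2}$.

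Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2I_n)$ density. By Bayes' rule,
$$\mathbb E[1_{\mathcal G}F]=\mathbb E_0\Big[F\cdot\mathbb E_{X'}\!\int1_{\mathcal G}\frac{\phi_\sigma(y'-X'g)\,\phi_\sigma(y'-X'g')}{p(y'\mid X')}\,dy'\Big].$$
The numerator, integrated over $y'$ and averaged over $X'$, is the density at zero of $\mathcal N(0,2\Lambda^2I_n)$. This equals $(4\pi\Lambda^2)^{-n/2}$. Since $e\sqrt{2.5e}<8$, we obtain (2).

*Step 2: small balls under the prior.* Let $u\le\min\{\sqrt\epsilon,1/144\}$, and suppose that $\Lambda\le u\tau_1$. A group in which $g$ and $g'$ choose different coordinates contributes at least $2s^2$ to $\|g-g'\|^2$. So there are at most $u^2k'\le\epsilon k$ such groups, and the choices agree in at least $k''=\lceil(a+2\epsilon)k\rceil$ groups. Note that $k'\le2k''$.

Fix $k''$ groups, in one of at most $4^{k''}$ ways. The choices agree on them with probability $Q^{-k''}\le(4k/d)^{k''}$. The differences of the values have joint density at most $s^{-k''}$, and they must lie in a ball of radius $\sqrt2u\tau_1$. By F1 this has probability at most $(9u)^{k''}$. Hence
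$$\Pr\nolimits_0(\Lambda\le u\tau_1)\le(144\,uk/d)^{(a+2\epsilon)k}.\tag{3}$$

*Step 3: summation.* Split $\{\Lambda\le u_0\tau_1\}$ into shells $u/2<\Lambda/\tau_1\le u$, with $u=u_02^{-j}$. Only shells with $u\ge\sigma/\tau_1$ are nonempty. By (2), (3) and $2N\le\epsilon k$,
$$\mathbb E\Big[1_{\mathcal G}\Big(\frac{\tau_1}\Lambda\Big)^{2N+1}1\{\Lambda\le u_0\tau_1\}\Big]\le t^3\sum_u\Big(\frac{16}u\Big)^{m+\epsilon k}\Big(\frac{144uk}d\Big)^{(a+2\epsilon)k}.$$

Every nonempty shell satisfies $(16/u)^{m-ak}(k/d)^{ak}\le1$. This is immediate if $m\le ak$. Otherwise it follows from
$$16/u\le\tau/\sigma\le(d/k)^{ak/(m-ak)}.$$
Since $t\le e^k$, the right side of the shell bound is at most $\sum_u(2304e^3u^\epsilon)^k$. This is at most $1$ for small $u_0$. On the event $\Lambda>u_0\tau_1$, the required bound holds pointwise. $\square$

### A.3 One user cannot distinguish the priors

**Lemma 3.** *There is a constant $c_1\le1/10$ with the following property. Let $0<h_1\le c_1\tau/\sqrt{L(m+L)}$. Let $P_\pm$ be the law of*
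$$(x,\ X,\ h_1\beta x+Xg+z).$$
*Here $x\in\mathbb R^m$ and $X$ are standard Gaussian, $\beta\sim\pi_\pm$, $z\sim\mathcal N(0,\sigma^2I_m)$, and all of these and $g$ are independent. Then $\mathrm{TV}(P_+,P_-)\le3t^{-2}$.*

*Proof.* If $\sigma=0$, then $\tau>0$ forces $m\le ak$. In that case the construction does not depend on $\sigma$. Total variation is lower semicontinuous under weak convergence, so it suffices to treat $\sigma>0$.

Given $x$, rotate $\mathbb R^m$ so that $x$ becomes $\|x\|e_1$. The observation is then equivalent to $x$, the data $(X',y')$ of Lemma 2, a fresh Gaussian row $x_0$, and the label
$$y_0=h_1\beta\|x\|+\langle x_0,g\rangle+z_0 .$$

Let $f$ be the density of $\langle x_0,g\rangle+z_0$ given $(X',y',x_0)$. Write $|\hat f|^2$ using two posterior draws and average over $x_0$. This gives
$$\mathbb E_{x_0}|\hat f(\xi)|^2=\mathbb E[e^{-\xi^2\Lambda^2}\mid X',y'].$$

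Let $H$ be the difference between the two conditional densities of $y_0$, given the other observations. Moment matching and Taylor's theorem give
$$|\widehat H(\xi)|\le2|\hat f(\xi)|\,\frac{(3Nh_1\|x\||\xi|)^N}{N!}.$$
We have $\mathbb E\|x\|^{2N}\le(m+2N)^N$ and $\int\xi^{2N}e^{-\xi^2\Lambda^2}d\xi\le N!\,\Lambda^{-2N-1}$. Plancherel's theorem, Lemma 2 and $N!\ge(N/e)^N$ now yield
$$\mathbb E[1_{\mathcal G}\|H\|_{L^2}^2]\le\frac2{u_0\tau_1}\Big(\frac{9eN(m+2N)h_1^2}{u_0^2\tau_1^2}\Big)^N\le\frac{t^{-10}}\tau .$$
The last step holds for small $c_1$, because $\epsilon L/4\le N\le L/2$.

Under either prior, $\mathbb Ey_0^2\le(L+2)\tau^2$. Apply Cauchy–Schwarz on $[-t^2\tau,t^2\tau]$ and Markov's inequality outside this interval. Then
$$\mathrm{TV}(P_+,P_-)=\tfrac12\mathbb E\|H\|_{L^1}\le2t^{-2}+t^{-4}+(L+2)t^{-4}\le3t^{-2}.\qquad\square$$

### A.4 The hard instances

**Parameters.** Put $h_0=c_1h(\tau)$ and $\kappa=\epsilon e^{-1-2/\epsilon}$.

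- In part (i), let $\rho$ be the point of $[2kr/d,\ r\zeta/(12t)]$ nearest to $\sqrt{\lambda r/d}/h_0$. Let $D=\lfloor\kappa k/\rho\rfloor$, which is at least $\kappa k/(2\rho)$.
- In part (ii), let $\rho=r\zeta/(12t)$ and $D=k$.

In both parts, set
$$h_1=\min\{h_0,\ \sqrt{\lambda r/d}/\rho\},\qquad\delta=\rho h_1/5,\qquad d_0=\lfloor d/r\rfloor.$$
Then $D\le d_0/2$, $D\rho\le k$ and $\delta^2\le\lambda r/d$.

**Low rank part.** Take $r$ disjoint blocks of $d_0$ coordinates, and mark $D$ coordinates in each. Let $n_p$ be the nonnegative unit vector that is constant on the unmarked part of block $p$ and zero elsewhere. For a sign vector $v$ indexed by the marked coordinates, let column $p$ of $U_v$ be
$$\gamma n_p+\frac\delta{\sqrt{2\lambda}}\sum_{j\text{ marked in block }p}v_je_j,\qquad\gamma=\Big(1-\frac{D\delta^2}{2\lambda}\Big)^{1/2}\ge\frac{\sqrt3}2 .$$
Divide the users into $r$ clusters with sizes in $[t/(2r),2t/r]$. Give cluster $p$ the weight vector $\sqrt{2\lambda}\,e_p$. Then A2 holds with $\mu=4$.

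**Sparse part.** Each user receives an independent mask. The masks are placed on a fixed set of at most $d/2$ unmarked coordinates. In addition, for a user in cluster $p$ and each marked $j$ in block $p$, draw $\beta\sim\pi_{v_j}$ independently and set $b_j=h_1\beta-v_j\delta$. Thus $\theta_j=h_1\beta$.

We check the three parts of A1.

- *Column sparsity.* This is automatic in part (ii). In part (i), $k-k'\ge\epsilon k$. By F4, a user has more than $\epsilon k$ nonzero marked entries with probability at most $(e\kappa/\epsilon)^{\epsilon k}=e^{-2k}\le t^{-2}$.
- *Column norms.* By Lemma 1 and Markov's inequality, a user's marked entries have squared norm at most $h_1^2(32k+16NL)\le R^2/2$, except with probability $t^{-2}$. The mask adds at most $R^2/64$.
- *Row sparsity.* The number of nonzero entries in a row is binomial with mean at most $\zeta/6$. By F4 it exceeds $\zeta$ with probability at most $2^{-\zeta}$.

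Hence the instance lies in $\mathcal P$ with probability at least $1-2/t-d2^{-\zeta}\ge0.95$.

**Reduction to testing.** Suppose that $v$ and $v'$ differ only at $j$. Then only the law of $\theta_j$ changes, and only in one cluster. The data of an affected user arise from $P_+$ or $P_-$ by the same randomization, which adds the other coordinates. By Lemma 3, the laws of the full data are within total variation $3/t$.

Draw $v$ uniformly. By F5, any estimate of $v$ has at least $0.49rD$ wrong signs in expectation. It therefore has at least $rD/4$ wrong signs with probability at least $0.32$.

Given $\widehat U$, estimate $v_j$ by the sign of $(\widehat U\widehat U^{\mathsf T}n_p)_j$, where $p$ is the block of $j$. The corresponding true entry is $\gamma v_j\delta/\sqrt{2\lambda}$. The vectors $n_p$ are orthonormal, and $\mathrm{err}=\frac12\|\widehat U\widehat U^{\mathsf T}-U_vU_v^{\mathsf T}\|_F^2$. So each wrong sign contributes at least $3\delta^2/(16\lambda)$ to the error.

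It follows that some instance in $\mathcal P$ has $\mathrm{err}\ge3rD\delta^2/(64\lambda)$ with probability at least $0.27$. Thus
$$\mathcal R\gtrsim rD\rho^2h_1^2/\lambda .$$

In part (ii), this is the stated bound. In part (i), it has order $rk\rho h_1^2/\lambda$. This matches the first, second or third term of $\Phi(h_0)$ when $\rho$ is, respectively, the left endpoint, the right endpoint or an interior point of its interval. Finally, $\Phi(h_0)\ge c_1^2\Phi(h(\tau))$. $\square$

## Appendix B: Algorithm and Proof of Theorem 2

Constants in this appendix depend only on $a,r,\mu$. The constant $c$ of the theorem is chosen last. Since $1/d\le k/d\le\zeta/t\le c$, we may treat $d$, $t$ and $L$ as large. We may assume $\tau<\infty$, because $\mathrm{err}\le r$ always.

### B.1 A rough fit

**Lemma 4.** *In case (a), the first $n=\lceil(1+1/a)m/2\rceil$ samples of each user determine estimates $\widetilde U$ and $\tilde\theta^{(i)}$ with the following property. With probability at least $0.99$, we have $\mathrm{err}(\widetilde U,U)\le C\tau^2/\lambda$, and $\|\tilde\theta^{(i)}-\theta^{(i)}\|\le C\tau$ for all but $Cd$ users.*

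*Proof.* If $\tau=R$, put $(k_0,B_0,\sigma_0)=(0,0,\sqrt2R)$. Otherwise put $(k_0,B_0,\sigma_0)=(k,B,\sigma)$. Write $\theta_0^{(i)}=Uw^{(i)}+b_0^{(i)}$, and let $(X^{(i)},y^{(i)})$ be the $n$ samples.

Choose any $(\widetilde U,\widetilde W,\widetilde B)\in\mathcal P$ whose sparse columns are $k_0$-sparse and which satisfies
$$\|y^{(i)}-X^{(i)}\tilde\theta^{(i)}\|\le5\sigma_0\sqrt n\quad\text{for all }i.$$
By F1 and $n\ge L/2$, except with probability $2t^{-3}$, the triple $(U,W,B_0)$ is feasible and every $\|X^{(i)}\|\le6\sqrt{nd}$.

*Step 1: lower isometry.* Put $q=n-k_0-2r$, so that $q\ge m/a-k_0+(1-1/a)m/4$. Define
$$\Gamma=\frac{en}q\Big(t^3\binom d{k_0}\Big)^{1/q}\le C(d/k)^{k_0/q}.$$
Then $\Gamma\sigma_0\le C\tau$ and $\Gamma\le d^C$.

For a subspace $E$ of dimension at most $2r$, call user $i$ *good* if $\|X^{(i)}u\|\ge\sqrt n\|u\|/\Gamma$ for all
$$u\in E+\mathrm{span}(b_0^{(i)})+\{k_0\text{-sparse vectors}\}.$$
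By F2 and a union bound over supports, each user independently fails to be good with probability at most $t^{-3}$. So $J$ or more users fail with probability at most $t^{-2J}$.

Put $\kappa_0=1/(28\Gamma\sqrt d)$. Rounding orthonormal bases gives a fixed family of at most $d^{Cd}$ subspaces $E$ with the following property. For every subspace of dimension at most $2r$, some member $E$ approximates each of its vectors $\ell$ to within $\kappa_0\|\ell\|$. Take $J=\lceil Cd\rceil$. With probability at least $1-1/t$, every member of the family has fewer than $J$ failures.

Choose $E$ for the span of $U$ and $\widetilde U$, and put $\ell_i=\widetilde U\tilde w^{(i)}-Uw^{(i)}$. Feasibility gives $\|X^{(i)}(\tilde\theta^{(i)}-\theta_0^{(i)})\|\le10\sigma_0\sqrt n$. Replacing $\ell_i$ by its approximation in $E$, we find that every good user satisfies
$$\|\tilde\theta^{(i)}-\theta_0^{(i)}\|\le10\Gamma\sigma_0+7\Gamma\sqrt d\,\kappa_0\|\ell_i\|\le C\tau+\|\ell_i\|/4.\tag{4}$$

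*Step 2: separating the two parts.* Let $\Delta=(I-UU^{\mathsf T})\widetilde U$, and write $\ell_i=\Delta\tilde w^{(i)}+Uu_i$, where $\|u_i\|\le\|\ell_i\|$. Let $S_i$ be the union of the supports of $b_0^{(i)}$ and $\tilde b^{(i)}$. Then
$$\|\tilde\theta^{(i)}-\theta_0^{(i)}\|^2\ge\|\ell_i\|^2-\|(\ell_i)_{S_i}\|^2\ge\Big(1-\frac{4k\mu r}d\Big)\|\ell_i\|^2-2\|(\Delta\tilde w^{(i)})_{S_i}\|^2 .$$
Together with (4), this gives, for good users,
$$\tfrac38\|\ell_i\|^2\le C\tau^2+2\|(\Delta\tilde w^{(i)})_{S_i}\|^2.\tag{5}$$

Sum (5) over the good users. Use $\|\ell_i\|\ge\|\Delta\tilde w^{(i)}\|$, A2, and the fact that each coordinate lies in at most $2\zeta$ of the sets $S_i$. We obtain
$$\tfrac38(t/r-J\mu)\lambda\|\Delta\|_F^2\le Ct\tau^2+4\zeta\mu\lambda\|\Delta\|_F^2 .$$
Hence $\lambda\|\Delta\|_F^2\le C\tau^2$. Now (5) and (4) give $\|\tilde\theta^{(i)}-\theta_0^{(i)}\|\le C\tau$ for every good user. Finally, $\|\theta_0^{(i)}-\theta^{(i)}\|\le\tau$. $\square$

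### B.2 An unbiased estimate of the characteristic function

Let $\mathrm{He}_p$ be the monic Hermite polynomials. Given $n$ samples $(x_j,y_j)$ from (1) with parameter $\theta$, define $Z(0)=1$ and, for $\xi\ne0$,
$$Z(\xi)=\prod_{j=1}^n\ \sum_{p\ge0}\frac{(\mathrm i\|\xi\|y_j/n)^p}{(p!)^2}\,\mathrm{He}_p\Big(\frac{\langle\xi,x_j\rangle}{\|\xi\|}\Big).$$

**Lemma 5.** *If $\sigma^2+\|\theta\|^2\le s^2$, then*
$$\mathbb EZ(\xi)=e^{\mathrm i\langle\xi,\theta\rangle},\qquad\mathbb E|Z(\xi)|^2\le\exp\big(\min\{75s^2\|\xi\|^2/n,\ 15s\|\xi\|\}\big).$$

*Proof.* Let $u=\xi/\|\xi\|$. By F3,
$$\mathbb E[y^p\mathrm{He}_p(\langle u,x\rangle)]=p!\langle u,\theta\rangle^p,\qquad\|y^p\mathrm{He}_p\|_{L^2}\le3^p\|y^p\|_{L^2}\sqrt{p!}\le(5s)^pp!.$$
So each factor converges in $L^2$ and has mean $e^{\mathrm i\langle\xi,\theta\rangle/n}$. Its $L^2$ distance from $1$ is at most $e^\alpha-1$, where $\alpha=5s\|\xi\|/n$. Its second moment is therefore at most
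$$1+(e^\alpha-1)^2\le e^{3\min(\alpha^2,\alpha)}.$$
The factors are independent, and the lemma follows. $\square$

### B.3 Low frequencies determine the subspace

Fix $0<h\le R$, and put
$$\bar h=\min\{h,R/\sqrt k\},\qquad A_0=1+r\sqrt{2\mu},\qquad\omega_2=\min\{1/h,\ (\mu r)^{-2}\sqrt{d/\lambda}\}.$$
Let $\Xi_0$ consist of the $(r+1)$-sparse vectors of norm at most $A_0/h$ whose entries are integer multiples of $d^{-2}((r+1)\mu\lambda)^{-1/2}$. Let
$$\Xi=\{\xi\pm\omega_2e_l:\ \xi\in\Xi_0,\ l\in[d]\}.$$

**Lemma 6.** *If $(U,W,B)$ and $(U',W',B')$ lie in $\mathcal P$ and $|\varphi-\varphi'|\le d^{-2}$ on $\Xi$, then $\mathrm{err}(U',U)\le C\Phi(\bar h)$.*

*Proof.* Let $c_2$ be a small constant. If $k\bar h>c_2\sqrt{\lambda d}$, then $\zeta/t\ge k/d$ implies $\Phi(\bar h)\ge c_2^2$, and the claim is trivial. So assume $k\bar h\le c_2\sqrt{\lambda d}$. Since $h\le\sqrt k\,\bar h$, this gives $h\le\sqrt{\lambda d/k}$.

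*Step 1: sparse vectors orthogonal to $U$.* Put
$$\beta_j=\frac1t\sum_i\big(\min\{|b_j^{(i)}|,h\}+\min\{|b_j'^{(i)}|,h\}\big).$$
By A1 and Cauchy–Schwarz,
$$\sum_j\beta_j\le2k\bar h,\qquad\sum_j\beta_j^2\le4k\zeta\bar h^2/t.\tag{6}$$

Let $T=\{l:\beta_l\le4\mu rk\bar h/d\}$. It omits at most $d/(2\mu r)$ rows, so $U_T^{\mathsf T}U_T\succeq I/2$. Choose $A\subset T$ of size $r$ to maximize $|\det U_A|$. By Cramer's rule, the entries of $U_TU_A^{-1}$ lie in $[-1,1]$. Hence $\|U_A^{-1}\|^2\le2dr$.

Define
$$\alpha_j=e_j-\sum_{l\in A}(U_jU_A^{-1})_l\,e_l,\qquad v_j=U'^{\mathsf T}\alpha_j.$$
Then $\alpha_j$ is $(r+1)$-sparse, $U^{\mathsf T}\alpha_j=0$ and $\|\alpha_j\|\le A_0$. The $v_j$ are the rows of $U'-UU_A^{-1}U'_A$. Therefore
$$\mathrm{err}(U',U)\le\sum_j\|v_j\|^2,\qquad\|v_j\|\le C/\sqrt d.\tag{7}$$

*Step 2: a test function.* Fix $j$ with $v=v_j\ne0$. Put
$$u=v/\|v\|,\qquad\omega_1=\min\{1/h,\ 1/(\|v\|\sqrt{\mu\lambda})\}.$$
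Round the entries of $\omega_1\alpha_j$ toward zero to obtain $\xi\in\Xi_0$. Define
$$G(\theta)=\sum_l(U'u)_l\,\frac{\sin(\omega_2\theta_l)}{\omega_2},\qquad F(\theta)=\sin\langle\xi,\theta\rangle\;G(\theta).$$
The function $F$ is a combination of cosines with frequencies in $\Xi$. Its coefficients have total absolute value at most $\sqrt d/\omega_2$. So the averages of $F$ over the users of the two triples differ by at most $d^{-3/2}/\omega_2$.

Consider a user $\theta=\ell+b$ of either triple, with low rank part $\ell$. By A2, $\|\ell\|_\infty^2\le\mu^2r\lambda/d$. Thus
$$\begin{aligned}|G(\theta)-\langle U'u,\ell\rangle|&\le\frac{\omega_2^2}6\|\ell\|_\infty^2\|\ell\|+\sqrt{\frac{\mu r}d}\sum_l\min\Big\{|b_l|,\frac2{\omega_2}\Big\}\\&\le\frac18\sqrt{\frac\lambda r}+C\Big(c_2+\frac kd\Big)\sqrt\lambda\ \le\ \frac14\sqrt{\frac\lambda r}.\end{aligned}$$
In particular, $|G(\theta)|\le2\sqrt{\mu\lambda}$. Also,
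$$\big|\sin\langle\xi,\theta\rangle-\sin(\omega_1\langle\alpha_j,\ell\rangle)\big|\le d^{-2}+\min\Big\{2,\ A_0\omega_1\sum_{l\in A\cup\{j\}}|b_l|\Big\}.$$
Let $\mathcal E$ be the average of the last minimum over users, summed over the two triples.

For the first triple, $\langle\alpha_j,\ell\rangle=0$. For the second, $\langle\alpha_j,\ell\rangle=\|v\|p_i$ and $\langle U'u,\ell\rangle=p_i$, where $p_i=\langle u,w'^{(i)}\rangle$. We have $|\omega_1\|v\|p_i|\le1$ and $\frac1t\sum_ip_i^2\ge\lambda/r$. Since $x\sin x\ge\frac56x^2$ on $[-1,1]$,
$$\frac1t\sum_i\sin(\omega_1\|v\|p_i)\,G(\theta'^{(i)})\ge\Big(\frac56-\frac14\Big)\omega_1\|v\|\frac\lambda r .$$
Comparing the two averages of $F$ now gives
$$\omega_1\|v\|\sqrt\lambda\le C\Big(\mathcal E+d^{-2}+\frac{h}{d^{3/2}\sqrt\lambda}\Big)\le C\Big(\mathcal E+\frac1{d\sqrt k}\Big).\tag{8}$$

*Step 3: conclusion.* Row sparsity gives $\mathcal E\le4(r+1)\zeta/t$. For small $c$, the right side of (8) is therefore less than $1/\sqrt\mu$. This forces $\omega_1=1/h$, and then $\mathcal E\le(C/h)\sum_{l\in A\cup\{j\}}\beta_l$. Since $A\subset T$ and $h\le\sqrt k\,\bar h$, inequality (8) yields
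$$\|v_j\|\le C(\beta_j+k\bar h/d)/\sqrt\lambda .$$

By (6) and $k/d\le\zeta/t$, we get $\sum_j\|v_j\|^2\le Ck\zeta\bar h^2/(\lambda t)$. By (6) and (7), we also get
$$\sum_j\|v_j\|^2\le\frac C{\sqrt d}\sum_j\|v_j\|\le\frac{Ck\bar h}{\sqrt{\lambda d}}.$$
Together with $\mathrm{err}\le r$, these bounds prove the lemma. $\square$

### B.4 The estimator

**Algorithm 1.**

1. In case (a), compute $\widetilde U$ and $\tilde\theta^{(i)}$ by Lemma 4, and return $\widetilde U$ if $\tau=0$. In case (b), set $\tilde\theta^{(i)}=0$.
2. Form $\Xi$ with $h=K\tau/\sqrt{L(m+L)}$, where $K$ is a large constant.
3. For each user, compute $Z_i(\xi)$ from the unused samples, with labels $y-\langle x,\tilde\theta^{(i)}\rangle$.
4. Project $e^{\mathrm i\langle\xi,\tilde\theta^{(i)}\rangle}Z_i(\xi)$ onto the disc of radius $t^{2/5}$. Average over users to obtain $\hat\varphi(\xi)$.
5. Return the matrix $U'$ of any triple in $\mathcal P$ with $|\varphi'-\hat\varphi|\le1/(2d^2)$ on $\Xi$.

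*Proof of Theorem 2.* The case $\tau=0$ follows from Lemma 4. Otherwise condition on the success of step 1. All but $Cd$ users then satisfy
$$\sigma^2+\|\theta^{(i)}-\tilde\theta^{(i)}\|^2\le C\tau^2.$$
In case (b) this holds for every user. In both cases, a constant fraction of each user's samples is unused. For large $K$, Lemma 5 gives $\mathbb E|Z_i(\xi)|^2\le t^{1/20}$ for these users and all $\xi\in\Xi$. The bound on $m\lambda/\tau^2$ gives $\log|\Xi|\le Ct^{1/10}$.

Three terms contribute to $|\hat\varphi-\varphi|$.

- The exceptional users contribute at most $Cd\,t^{-3/5}\le Ct^{-13/30}$.
- For the other users, the projection causes a bias of at most $t^{1/20-2/5}=t^{-7/20}$.
- By F6 and a union bound, their fluctuation is at most $C(t^{-17/40}+t^{-1/2})$ on all of $\Xi$, with probability at least $0.99$.

The total is at most $Ct^{-7/20}\le t^{-1/3}/2\le1/(2d^2)$. So the true triple is feasible in step 5, and the returned triple has $|\varphi'-\varphi|\le d^{-2}$ on $\Xi$.

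Finally, $h\le K\tau/L\le R$ and $\bar h\le Kh(\tau)$. Lemma 6 gives $\mathrm{err}\le CK^2\Phi(h(\tau))$. $\square$

## Appendix C: Useful Lemmas

**F1.** If $G$ is an $n\times p$ standard Gaussian matrix, then $\Pr(\|G\|>\sqrt n+\sqrt p+u)\le e^{-u^2/2}$. For $p=1$ the term $\sqrt p$ may be dropped. A ball of radius $u$ in $\mathbb R^n$ has volume at most $(u\sqrt{2\pi e/n})^n$.

**F2** (Halko et al., 2011, Proposition 10.4). For the same $G$, if $q=n-p+1\ge5$ and $x\ge1$, then $\Pr\big(\sigma_{\min}(G)\le q/(e\sqrt n\,x)\big)\le x^{-q}$.

**F3.** For $x\sim\mathcal N(0,1)$ and a polynomial $f$, we have $\mathbb E[f(x)\mathrm{He}_p(x)]=\mathbb Ef^{(p)}(x)$ and $\mathbb E\,\mathrm{He}_p(x)^2=p!$. A polynomial $f$ of degree $p$ in Gaussian variables satisfies $\|f\|_{L^4}\le3^{p/2}\|f\|_{L^2}$.

**F4.** A binomial variable with mean at most $M$ is at least $x\ge M$ with probability at most $(eM/x)^x$.

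**F5** (Assouad's lemma). Let laws be indexed by $v\in\{\pm1\}^M$, with total variation at most $\gamma$ whenever two indices differ in one sign. For uniform $v$, every estimator has at least $M(1-\gamma)/2$ wrong signs in expectation.

**F6** (Bernstein's inequality). Consider a sum of at most $t$ independent complex variables, each of modulus at most $T$ and second moment at most $V$. It deviates from its mean by more than $C(\sqrt{tVx}+Tx)$ with probability at most $4e^{-x}$.
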